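# A SHORT PROOF OF THE KADANE–SIMON THEOREM ON CONSTRAINED SEQUENTIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Kadane and Simon (1977) characterized the optimal strategies for a class of sequential problems on a finite partially ordered set: they are exactly the outputs of a maximum-ratio algorithm. This paper gives a short, self-contained proof under the same assumptions ($m\le 0$, $G>0$ and $1+mG>0$, in their notation). The excess cost of any feasible strategy is written as a sum of nonnegative terms, and both directions of the theorem are read from that formula. No interchange argument is needed, and the linear and discounted cases are treated together.

*AMS subject classifications.* Primary 90B40; Secondary 90B35.

*Key words and phrases.* Search theory, precedence constraints, sequencing, Sidney decomposition.

**1. Two search problems.** Box $k$, one of $n$ boxes, holds an object with probability $p_k$, where $0<p_k<1$. Opening it costs $x_k$ if an object is there and $c_k$ if not. Boxes are opened until an object turns up or none remain. Some boxes may not be opened before certain others, and an order of least expected cost is wanted.

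In the first problem there is only one object, so successes are disjoint events. This is a form of single-machine sequencing with linear costs, whose optimal orders were characterized by Sidney (1975). Later proofs and extensions are given by Chekuri and Motwani (1999), Correa and Schulz (2005), and Fokkink, Lidbetter and Végh (2019); see also Lenstra and Shmoys (2020, Chapter 4).

In the second problem successes are independent events, and the counterpart in sequencing has discounted costs. For these problems and their relation to the first, see Garey (1973), Simon and Kadane (1975), Glazebrook and Gittins (1981), Sidney (1981) and Kelly (1982).

Kadane and Simon (1977) placed both problems in one class. Their main result, Theorem 6, is restated with its assumptions as Theorem 1 below. The proof given here splits a strategy into its part on a set of greatest ratio and its part on the remaining nodes. Excess cost can come from misordering either part or from interleaving the two, and each contribution is computed exactly. No earlier result is assumed.

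**2. A class containing both problems.** The class, and the lemma of this section, are due to Kadane and Simon (1977). Let $S$ be a finite set of *nodes*. A *strategy* $a$ is a sequence of distinct nodes, and $T(a)$ is the set of those nodes; we say that $a$ is a strategy *on* $T(a)$. The empty strategy is $\Lambda$, and $ab$ is the concatenation of disjoint strategies $a$ and $b$.

Real numbers $m$ and $F(k),f(k),G(k)$, for $k\in S$, are given. Write $w=1+mG$. The functions $F,f,G$ vanish at $\Lambda$ and are extended to all strategies by

$$F(ab)=F(a)+F(b)+G(a)f(b),\tag{2.1}$$

$$f(ab)=f(a)+w(a)f(b),\tag{2.2}$$

$$G(ab)=G(a)+w(a)G(b).\tag{2.3}$$

These rules are consistent, because they amount to multiplying the matrices

$$\begin{pmatrix}1&G&F\\0&w&f\\0&0&1\end{pmatrix}.$$

The cost of $a$ is $F(a)$. Both problems of Section 1 have $G(k)=p_k$ and $F(k)=p_kx_k+(1-p_k)c_k$. The first has $m=0$ and $f(k)=-c_k$, and the second has $m=-1$ and $f=-F$.

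The standing assumptions, which are those of Kadane and Simon, are

$$m\le 0,\qquad w(a)>0\ \text{ for all } a,\qquad G(a)>0\ \text{ for } a\ne\Lambda .\tag{2.4}$$

LEMMA 1. *If $T(a)=T(a')$, then $G(a)=G(a')$ and $f(a)-f(a')=m[F(a)-F(a')]$.*

PROOF. By (2.3), $G(a)$ is formed from the numbers $G(k)$ by the commutative and associative operation $(g,h)\mapsto g+h+mgh$. By (2.1) and (2.2), $f-mF$ is additive under concatenation. Hence both $G(a)$ and $f(a)-mF(a)$ depend only on $T(a)$. □

**3. Constraints and the algorithm.** Let $S$ carry an arbitrary partial order. A strategy is *feasible* if its nodes appear in an order consistent with the partial order. It is *optimal on* $N\subseteq S$ if it has least cost among the feasible strategies on $N$.

A set $A\subseteq N$ is *initial for* $N$ if it contains every predecessor in $N$ of each of its members. Three immediate consequences of the definitions will be used.

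(a) Every subsequence of a feasible strategy is feasible.

(b) The nodes of a prefix of a feasible strategy on $N$ form an initial set for $N$. Unions and intersections of initial sets are initial.

(c) If $A$ is initial for $N$, then a feasible strategy on $A$, followed by a feasible strategy on a subset of $N-A$, is feasible.

For $a\neq\Lambda$ put $\phi(a)=f(a)/G(a)$. Given a nonempty $N$, let $\lambda$ be the greatest value of $\phi(a)$ over nonempty feasible strategies $a$ with $T(a)$ initial for $N$. Such a strategy with $\phi(a)=\lambda$ is *$\phi$-maximal for* $N$, and its set $T(a)$ will be called a *leading set*. A leading set is *minimal* if no proper subset of it is leading. A $\phi$-maximal strategy on a minimal leading set is *$\phi^*$-maximal*. (Kadane and Simon phrase minimality in terms of "substrategies"; Section 5 discusses that wording.)

ALGORITHM 1.

0. Start with $N=S$ and $\alpha=\Lambda$.
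1. If $N$ is empty, output $\alpha$ and stop. Otherwise choose a strategy $a'$ that is $\phi^*$-maximal for $N$.
2. Among the strategies on $T(a')$ that are $\phi^*$-maximal for $N$, choose one, $a$, of least cost.
3. Replace $\alpha$ by $\alpha a$ and $N$ by $N-T(a)$, and go to step 1.

THEOREM 1 (Kadane and Simon). *Let $S$ be a finite partially ordered set, and assume* (2.1)–(2.4). *Then the optimal strategies on $S$ are exactly the possible outputs of Algorithm* 1.

**4. Proof of the theorem.** Fix a nonempty $N\subseteq S$, with greatest ratio $\lambda$, and define the *deficit*

$$d(u)=\lambda G(u)-f(u).$$

If $u$ is feasible and $T(u)$ is initial for $N$, then $d(u)\ge0$. For nonempty such $u$, equality holds just when $u$ is $\phi$-maximal. Also, by (2.2) and (2.3),

$$d(uv)=d(u)+w(u)d(v).\tag{4.1}$$

LEMMA 2. *An optimal strategy on a leading set is $\phi$-maximal. Hence the strategies that steps* 1 *and* 2 *can select are exactly the optimal strategies on minimal leading sets.*

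PROOF. Let $a'$ be $\phi$-maximal and let $s$ be optimal on $T(a')$. Since $F(s)\le F(a')$ and $m\le0$, Lemma 1 gives $f(s)\ge f(a')$ and $G(s)=G(a')$. So $s$ is $\phi$-maximal. If $T(a')$ is minimal, every optimal strategy on it is therefore a candidate in step 2, and the candidates of least cost are precisely these. □

Now split $N$ into disjoint sets $A$ and $B$. For a strategy $\alpha$ with nodes in $N$, let $a$ and $b$ be its subsequences in $A$ and in $B$. Let $a_k$ and $b_k$ be the parts of $a$ and $b$ that come before node $k$ in $\alpha$, and put

$$D(\alpha)=\sum_{k\in T(a)}w(a_k)G(k)\,d(b_k)+\sum_{k\in T(b)}w(b_k)G(k)\,d(a_k).\tag{4.2}$$

Thus each node is charged for the deficit accumulated so far on the other side.

LEMMA 3. *For every such $\alpha$,*

$$F(\alpha)=F(a)+F(b)+G(b)f(a)+G(a)f(b)-\lambda G(a)G(b)+D(\alpha).\tag{4.3}$$

PROOF. Both sides vanish at $\Lambda$. Append a node $k$ to $\alpha$; by symmetry we may suppose $k\in A$. Since $G(\alpha)=G(ab)$ by Lemma 1, the left side increases by

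$$F(k)+[G(a)+w(a)G(b)]f(k).$$

By (2.1) and (2.2), $F(a)+G(b)f(a)$ increases by the same amount. The rest of the right side is $F(b)-G(a)d(b)+D(\alpha)$. This does not change, because $G(a)d(b)$ and $D(\alpha)$ both increase by $w(a)G(k)d(b)$. □

LEMMA 4. *Let $A$ be a leading set for $N$, let $s$ be optimal on $A$, and let $t$ be optimal on $B=N-A$. Then for every feasible $\alpha$ on $N$,*

$$F(\alpha)-F(st)=w(b)[F(a)-F(s)]+w(a)[F(b)-F(t)]+D(\alpha).\tag{4.4}$$

*The first two terms on the right, and all the summands of $D(\alpha)$, are nonnegative.*

PROOF. By Lemma 2, $d(s)=0$. Each summand of $D(st)$ has a factor $d(\Lambda)$ or $d(s)$, so $D(st)=0$. Subtract (4.3) for $st$ from (4.3) for $\alpha$. Lemma 1 gives $G(a)=G(s)$ and $G(b)=G(t)$, together with

$$f(a)-f(s)=m[F(a)-F(s)],\qquad f(b)-f(t)=m[F(b)-F(t)],$$

and (4.4) follows. Its first two terms are nonnegative because $a$ and $b$ are feasible.

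Let $P$ be the set of nodes before $k$ in $\alpha$. By (a)–(c), the strategies $a_k$ and $sb_k$ are feasible, and their sets $A\cap P$ and $A\cup P$ are initial for $N$. Hence $d(a_k)\ge0$, and by (4.1),

$$w(s)d(b_k)=d(sb_k)\ge0 .$$

So every summand in (4.2) is nonnegative. □

PROOF OF THEOREM 1. By Lemma 2 and induction on the number of nodes, it suffices to prove the following for nonempty $N$: *the optimal strategies on $N$ are exactly the strategies $st$, with $s$ optimal on a minimal leading set $A$ and $t$ optimal on $N-A$.*

Every such $st$ is feasible by (c), and optimal by Lemma 4.

Conversely, let $\alpha$ be optimal on $N$. Among the minimal leading sets, let $A$ be one that $\alpha$ completes first, and apply Lemma 4. The left side of (4.4) is at most zero, so all its nonnegative terms vanish. Thus $a$ is optimal on $A$, $b$ is optimal on $B$, and every summand of $D(\alpha)$ is zero. It remains to show that $\alpha=ab$.

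This is clear if $B$ is empty. Otherwise let $r$ be the longest prefix of $\alpha$ lying wholly in $A$ or wholly in $B$, and let $k$ be the next node. The summand for $k$ is $G(k)d(r)$, so $d(r)=0$. Hence $T(r)$ is leading, and it contains a minimal leading set. By the choice of $A$, the prefix $r$ contains all of $A$. Since $r$ lies on one side only, $r=a$, and so $\alpha=ab$. □

The proof that outputs are optimal made no use of minimality. Theorem 1 therefore remains true when $\phi^*$ is replaced by $\phi$ in both steps 1 and 2, which is Theorem 8 of Kadane and Simon.

**5. Two remarks on the statement.** Nothing in this section is needed for the proof above. Kadane and Simon require that a $\phi^*$-maximal strategy have no $\phi$-maximal "substrategy," a word they do not define. Section 3 takes it to mean a strategy on a proper subset of the nodes. Taking it to mean a proper subsequence gives the same algorithm, by the next lemma.

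LEMMA 5. *Assume* (2.4). *If $a$ is $\phi$-maximal for $N$ and a proper subset $A$ of $T(a)$ is leading, then some proper subsequence of $a$ is $\phi$-maximal for $N$. If $m<0$, some proper prefix is.*

PROOF. If $m=0$, then $\phi$ depends only on the set of nodes, so the subsequence of $a$ in $A$ will do. Suppose $m<0$. Since $a$ maximizes $f$ among feasible strategies on $T(a)$, Lemma 1 shows that it is optimal on $T(a)$. The $\phi$-maximal strategies for $T(a)$ are just those for $N$ whose nodes lie in $T(a)$. By Theorem 1 applied to $T(a)$, some prefix of $a$ is $\phi^*$-maximal. That prefix is proper because $T(a)$ is not minimal. □

When $m=0$, the word cannot be narrowed to mean a prefix or a block of consecutive nodes. Take four nodes, with 1 preceding 2 and 3 preceding 4. Let $F(k)=0$, $G(k)=1$, $f(1)=f(3)=-1$ and $f(2)=f(4)=1$. Under either narrow reading, $(1,3,2,4)$ is $\phi^*$-maximal and is a possible output. It costs 4, whereas $(1,2,3,4)$ costs 2.

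Second, the assumption $m\le0$, which entered the proof of Theorem 1 only through Lemma 2, cannot be dropped. Following an example of Kadane and Simon, let nodes 1 and 2 precede node 3. Take $m=1$, $F(k)=0$, $G(k)=1$ and $f(k)=k-1$. The only $\phi$-maximal strategy is $(1,2,3)$, with ratio $10/7$. It costs 7, whereas $(2,1,3)$ costs 6.

**6. Conclusion.** The theorem belongs to Kadane and Simon (1977), and its case $m=0$ essentially to Sidney (1975). Several ingredients of the proof are also borrowed. Lemma 1 combines Lemmas 1 and 3 of Kadane and Simon, and the cancellation producing the factors $w$ in (4.4) appears in their Lemma 4. Subtracting $\lambda G$ from $f$ is the fair charge of bandit theory, as in Weber (1992).

The closest argument is that of Fokkink, Lidbetter and Végh (2019, Theorem 1), who credit Chekuri and Motwani (1999). They too compare a strategy with one that puts a set of greatest ratio first, and they use unions of prefixes with that set. Working with general submodular costs, they cut the strategy into alternating runs, estimate each run, and finish with an interchange lemma and a double sum. Their ratio is a function of a set. For $m<0$ the ratio $\phi$ depends on the order as well, so their theorem does not give Theorem 1 in that case.

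What is added here is the exact formula (4.4), checked one node at a time, and the deduction of both directions of the theorem from it. The original proof passes through twelve lemmas. It uses an interchange theorem, an auxiliary problem with relaxed constraints, the contiguity and disjointness of minimal leading sets, and separate arguments for $m=0$ and $m<0$. Section 4 needs none of these. The papers of Glazebrook and Gittins (1981), Sidney (1981) and Kelly (1982) were consulted only in abstract, so no line-by-line comparison with their proofs is claimed.
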